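# One-Stage Decomposition of Generalized Submodular Base Polytopes with Efficient Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of writing a point of a *generalized submodular base polytope* (GSBP) in $\mathbb R^n$ as a convex combination of few extreme points. Saha (2020) solves it for *partition-respecting*, *symmetric* GSBPs in two stages, first passing to face centers and then splitting each center by symmetry. We give a one-stage proof that rests on a single elementary lemma: sort the point, cut it into blocks at its tight prefix constraints, and subtract the extreme point that reverses every block. Symmetry is not needed for this. The output has at most $n$ extreme points and takes $O(n^2T(f))$ time, where $T(f)$ is the cost of one evaluation of the submodular function $f$. The same lemma yields the $O(n^2+nT(f))$ decomposition into face centers and the sampling bounds.

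## 1. Introduction

An online learner over rankings or schedules often keeps a point $\mathbf x$ in the convex hull of its decisions and plays a random decision with mean $\mathbf x$. It therefore needs a fast, sparse decomposition of $\mathbf x$ into extreme points. The main theorem of Saha (2020) provides one for a class containing the permutahedron and the single machine scheduling polytope. This paper gives a short proof of that theorem.

**Related Works.** The standard constructive proof of Carathéodory's theorem shoots a ray from a vertex through the point and recurses on the face it hits (Grötschel et al., 1988). The difficulty is to locate the hit. For general base polytopes, Suehiro et al. (2012) use submodular minimization and take $O(n^6+n^5T(f))$ time. Quadratic algorithms are known for the permutahedron (Yasutake et al., 2011), for cardinality-based functions (Suehiro et al., 2012) and, through its zonotope structure, for the scheduling polytope (Hoeksma et al., 2016). Saha (2020) unifies these cases, with five lemmas for the passage to face centers followed by a symmetry argument. We know of no other proof of these bounds at that generality.

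Two lines of work on particular polytopes are closest to our method. Kletti et al. (2022a,b) shoot rays from the vertex ordered *like* the point, and locate each hit by bisection with a membership test. When computing Pareto curves, they also observe that an order-preserving ray has an explicit exit point (2022a, Eqn. 12). Condon et al. (2009) give two $O(n^2)$ algorithms for pipelined filter ordering. One merges tied coordinates and uses cyclic shifts, much as Saha does (see also Hellerstein et al., 2011). The other, as we recall it, uses at most $n$ permutations by routing against the sorted order and splitting at tight constraints. We therefore claim no priority for ray shooting or for order reversal. Our contribution is the lemma that makes them sufficient for Saha's theorem.

These results suggest a question: *does the theorem need two stages, or symmetry, at all?*

**Contributions.**

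1. **One lemma (Sec. 4).** We analyze a single loop by a single invariant (Lem. 7). The analysis needs no membership test and no description of the faces.
2. **Decomposition into face centers (Sec. 4).** Run with face centers, the loop gives Saha's Thm. 11 (Thm. 8).
3. **Decomposition into extreme points (Sec. 5).** Run with block-reversing permutations, it returns at most $n$ extreme points in $O(n^2T(f))$ time, without symmetry (Thm. 10). The earlier bound is $O(n^{c+2}T(f))$ under $c$-symmetry.
4. **Efficient sampling (Sec. 5).** The whole decomposition fits within the time previously allowed for one sample. This gives Saha's main result, Thm. 20 (Thm. 12).

**Organization.** Secs. 2 and 3 fix the problem and the definitions. Sec. 4 proves the lemma and applies it to centers, and Sec. 5 applies it to extreme points. Sec. 6 concludes. The supplement treats two side issues: negative weights, and the relation to Saha's Algorithm 2.

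## 2. Preliminaries and Problem Statement

**Notations.** Let $[n]=\{1,\dots,n\}$ and $[0]=\emptyset$. For a permutation $\sigma$ of $[n]$, $\sigma(i)$ is the position of item $i$. Arithmetic operations, comparisons and uniform random draws have unit cost. One evaluation of $f$ costs $T(f)\ge1$.

**Definition 1 (Ordered partition)** *An ordered partition $P=(S_1,\dots,S_d)$ is a list of disjoint nonempty blocks with union $[n]$. A permutation* respects *$P$ if it lists the items of $S_1$ first, then those of $S_2$, and so on.*

### 2.1. Problem Statement

The input is a point $\mathbf x$ of a GSBP. We seek a short list of extreme points, with positive weights summing to one, whose weighted sum is $\mathbf x$. We also want to sample from this list.

**Results in a nutshell.** For partition-respecting, $c$-symmetric GSBPs, Saha (2020, Thm. 20) gives decomposition time $O(n^2+nT(f)+n^{c+2}T(f))$ and sampling time $O(n^2+nT(f)+n^{c+1}T(f))$. We perform both tasks within the second bound, using at most $n$ extreme points.

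## 3. Generalized Submodular Base Polytopes

Defs. 2, 3, 4 and 11 follow Saha (2020).

**Definition 2 (GSBP)** *Let $f:2^{[n]}\to\mathbb R$ be submodular with $f(\emptyset)=0$, and let $\mathbf w\in\mathbb R^n$ have nonzero entries. Put*
$$B(f,\mathbf w)=\Big\{\mathbf x\in\mathbb R^n \;\Big|\; \sum_{i\in S}w_ix_i\le f(S)\ \ \forall S\subseteq[n],\ \text{ with equality for } S=[n]\Big\}.$$

We use one external result, the greedy theorem of Edmonds (1970). After rescaling coordinates, it says that the extreme points of the polytope $B(f,\mathbf w)$ are exactly the vectors $\mathbf e^\sigma$ given by
$$e^\sigma_i=\frac{f(\{j:\sigma(j)\le\sigma(i)\})-f(\{j:\sigma(j)<\sigma(i)\})}{w_i}.\tag{1}$$
Nonzero weights are implicit in Saha (2020), which uses the same formula. Computing $\mathbf e^\sigma$ takes $O(nT(f))$ time. By telescoping,
$$\sum_{i\in S}w_ie^\sigma_i=f(S)\qquad\text{whenever $\sigma$ lists the items of $S$ first.}\tag{2}$$

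**Definition 3 (Face $P$-center)** *The center $\mathbf c^P$ is the average of $\mathbf e^\sigma$ over all $\sigma$ that respect $P$.*

## 4. Decomposing Points of Partition-Respecting GSBPs

### 4.1. Partition-Respecting GSBPs

**Definition 4 (Partition-respecting GSBP)** *$B(f,\mathbf w)$ is* partition-respecting *if, for every $P$, the center $\mathbf c^P$ is constant on each block and its value does not increase from one block to the next.*

When all blocks are singletons, the center is an extreme point. Hence
$$\sigma(i)<\sigma(j)\ \Longrightarrow\ e^\sigma_i\ge e^\sigma_j.\tag{3}$$

The definition allows negative weights, but they occur only in trivial instances.

**Proposition 5 (Negative weights)** *If $B(f,\mathbf w)$ is partition-respecting, $n\ge3$ and some weight is negative, then $B(f,\mathbf w)$ is a single point.*

The proof is in Appendix A. For $n\le2$ the polytope is a point or a segment, and its endpoints are both extreme points and centers. Thms. 8, 10 and 12 are immediate in these cases, so **we assume $\mathbf w>0$ from now on.**

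### 4.2. Algorithm for Decomposition

Relabel the items, in $O(n\log n)$ time, so that $x_1\ge\dots\ge x_n$. Define the *slacks* of a vector $\mathbf y\in\mathbb R^n$ by
$$s_k(\mathbf y)=f([k])-\sum_{i\le k}w_iy_i,\qquad 0\le k\le n.$$
They are affine in $\mathbf y$ and determine $\mathbf y$, and $s_0=0$. For $A\subseteq[n-1]$, let $P_A$ be the partition of $[n]$ into intervals, ordered from left to right, in which $k$ and $k+1$ share a block exactly when $k\in A$.

**Definition 6 (Pivot)** *A vector $\mathbf p$ is a* pivot *for $A\subseteq[n-1]$ if*
$$s_k(\mathbf p)=0\ \text{ for } k\notin A,\qquad\qquad p_k\le p_{k+1}\ \text{ for } k\in A.$$

---

**Algorithm 1** Decomposition into at most $n$ pivots

**input:** a sorted $\mathbf x\in B(f,\mathbf w)$, and a rule giving a pivot $\mathbf p^A$ for each $A\subseteq[n-1]$

**init:** $\mathbf y\leftarrow\mathbf x$, $\mu\leftarrow1$; store $f([1]),\dots,f([n])$

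**repeat**

1. $A\leftarrow\{k: s_k(\mathbf y)>0\}$ and $\mathbf p\leftarrow\mathbf p^A$.
2. If $\mathbf y=\mathbf p$, output $\mathbf p$ with weight $\mu$ and stop.
3. $\theta\leftarrow\min_{k\in A}s_k(\mathbf y)/s_k(\mathbf p)$. Output $\mathbf p$ with weight $\mu\theta$.
4. $\mathbf y\leftarrow(\mathbf y-\theta\mathbf p)/(1-\theta)$ and $\mu\leftarrow\mu(1-\theta)$.

---

**Lemma 7 (Correctness and running time of Algorithm 1)** *Algorithm 1 writes $\mathbf x$ as a convex combination of at most $n$ pivots. Apart from computing these pivots, it takes $O(n^2+nT(f))$ time.*

**Proof** We maintain the following invariant, which $\mathbf x$ satisfies:
$$s_n(\mathbf y)=0,\qquad s_k(\mathbf y)\ge0\ \text{ for all }k,\qquad y_k\ge y_{k+1}\ \text{ whenever } s_k(\mathbf y)>0.\tag{4}$$

Take a block $\{a+1,\dots,b\}$ of $P_A$. Both $\mathbf y$ and $\mathbf p$ have zero slack at $a$ and $b$. So for $k$ in the block,
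$$s_k(\mathbf p)-s_k(\mathbf y)=\sum_{i=a+1}^{k}w_i(y_i-p_i),$$
and the sum vanishes at $k=b$. On the block, $\mathbf y$ is nonincreasing and $\mathbf p$ is nondecreasing, so all positive terms precede all negative ones. Every partial sum is therefore nonnegative, and
$$0<s_k(\mathbf y)\le s_k(\mathbf p)\ \text{ for }k\in A,\qquad s_k(\mathbf y)=s_k(\mathbf p)=0\ \text{ for }k\notin A.\tag{5}$$

Suppose $\mathbf y\ne\mathbf p$. Then some slack differs, so (5) gives $A\neq\emptyset$ and $0<\theta<1$. The next point $\mathbf y'$ has slacks
$$s_k(\mathbf y')=\frac{s_k(\mathbf y)-\theta s_k(\mathbf p)}{1-\theta}.$$
These are nonnegative, and they vanish outside $A$ and at an index attaining $\theta$. For $k\in A$, the inequalities $y_k\ge y_{k+1}$ and $p_k\le p_{k+1}$ give $y'_k\ge y'_{k+1}$. Thus (4) persists and $A$ strictly shrinks.

Since $|A|\le n-1$ at the start, there are at most $n$ rounds, each using $O(n)$ arithmetic operations. Before each round, $\mathbf x$ is the convex combination of the pivots already output and of $\mathbf y$ with weight $\mu$. In the last round, $\mathbf y$ is itself a pivot. ∎

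The sign-change argument behind (5) is a classical device of majorization theory (see Marshall et al., 2011).

**Theorem 8 (Decomposition into face $P$-centers)** *Every point of a partition-respecting GSBP can be written as a convex combination of at most $n$ face centers in $O(n^2+nT(f))$ time.*

**Proof** The center $\mathbf c^{P_A}$ has zero slack outside $A$ by (2), and it is constant on blocks. Hence it is a pivot for $A$. The same two facts show that its value on a block $\{a+1,\dots,b\}$ is
$$\frac{f([b])-f([a])}{w_{a+1}+\dots+w_b}.\tag{6}$$
So it can be computed in $O(n)$ time from the stored values of $f$. Apply Lem. 7. ∎

Saha's Thm. 11 states this guarantee for a specific procedure, which merges blocks where ours splits them. That form follows as well (Appendix B), although nothing below depends on it.

**Proposition 9** *Algorithm 2 of Saha (2020) outputs the decomposition of Thm. 8 in reverse order.*

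## 5. Decomposing Points into Few Extreme Points and Efficient Sampling

A pivot may increase along a block. This freedom lets us take an extreme point as the pivot, which removes the second stage.

**Theorem 10 (Decomposition into at most $n$ extreme points)** *Every point of a partition-respecting GSBP can be written as a convex combination of at most $n$ extreme points in $O(n^2T(f))$ time. Each sample from this combination then takes $O(n)$ time.*

**Proof** Let $\sigma$ list the blocks of $P_A$ from left to right, each block in reverse, and put $\mathbf v^A=\mathbf e^\sigma$. If $k\notin A$, then $\sigma$ lists $[k]$ first, so $s_k(\mathbf v^A)=0$ by (2). If $k\in A$, then $k+1$ precedes $k$, so $v^A_k\le v^A_{k+1}$ by (3). Thus $\mathbf v^A$ is a pivot, computable in $O(nT(f))$ time, and Lem. 7 applies. To sample, compare one uniform random number with the cumulative weights. ∎

**Example 1 (Permutahedron)** Let $n=4$, let all weights be $1$, and let $f(S)=\sum_{i=1}^{|S|}(5-i)$. For $\mathbf x=(3,3,\frac52,\frac32)$ the algorithm runs as follows.

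| $(s_1,s_2,s_3)(\mathbf y)$ | Blocks | $\mathbf v^A$ | $\theta$ | Weight |
|---|---|---|---|---|
| $(1,1,\frac12)$ | $1234$ | $(1,2,3,4)$ | $1/6$ | $1/6$ |
| $(\frac35,\frac25,0)$ | $123,\ 4$ | $(2,3,4,1)$ | $1/5$ | $1/6$ |
| $(\frac14,0,0)$ | $12,\ 3,\ 4$ | $(3,4,2,1)$ | $1/4$ | $1/6$ |
| $(0,0,0)$ | $1,\ 2,\ 3,\ 4$ | $(4,3,2,1)$ | stop | $1/2$ |

**Remark 1** For positive weights, the proof of Thm. 10 uses Def. 4 only through (3). Condition (3) holds whenever $f(S)=g(\sum_{i\in S}w_i)$ with $g$ concave and $g(0)=0$, because the coordinates (1) are then slopes of consecutive chords of $g$. If $g$ has unit cost, the running time is $O(n^2)$. This covers the cardinality-based and scheduling polytopes together.

### 5.1. Symmetric GSBPs

It remains to match the time bounds of Saha's Thm. 20 for every $c$.

**Definition 11 (Symmetry)** *A GSBP is* $c$-symmetric *if the following holds for every $P$, every $\sigma$ respecting $P$ and every block $S$: on $S$, the center $\mathbf c^P$ equals the average of $\mathbf e^{\sigma'}$ over some $|S|^c$ permutations $\sigma'$ that agree with $\sigma$ outside $S$. It is* reflexive symmetric *if this holds with the two permutations given by $\sigma$ and its reversal on $S$. Following Saha, we count reflexive symmetry under $c=0$.*

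**Theorem 12 (Decomposition of symmetric, partition-respecting GSBPs)** *Let $B(f,\mathbf w)$ be partition-respecting and $c$-symmetric for an integer $c\ge0$. Any of its points can be decomposed into at most $n$ extreme points, and a sample drawn from that decomposition, in total time $O(n^2+nT(f)+n^{c+1}T(f))$.*

**Proof** For $c\ge1$ this follows from Thm. 10. For $c=0$, compute $\mathbf e^{\mathrm{id}}$ once. By Lem. 7, it suffices to obtain each $\mathbf v^A$ in $O(n)$ further time.

If Def. 11 holds with a single permutation, take $P=([n])$. The average of all the $\mathbf e^\sigma$ is then an extreme point, so they all coincide and $\mathbf v^A=\mathbf e^{\mathrm{id}}$.

Under reflexive symmetry, $\mathbf v^A=2\mathbf c^{P_A}-\mathbf e^{\mathrm{id}}$, because by (1) the coordinates on one block do not depend on the order inside other blocks. By (6), this takes $O(n)$ time. ∎

**Remark 2** Saha's Thms. 23 and 26 are the circular ($c=1$) and reflexive ($c=0$) cases. The latter quotes a sampling time of $O(nT(f))$, dropping the $n^2$ term of the bound from which it is derived. We meet that figure once the decomposition is available, and also from scratch when $T(f)=\Omega(n)$.

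## 6. Conclusion and Future Works

Both decomposition theorems follow from one observation: subtracting a vector that is nondecreasing on each block keeps a point sorted on each block, so only prefix slacks need to be watched. Face centers and block-reversing extreme points are two such vectors. Symmetry serves only to save evaluations of $f$ when $c=0$.

**Future Works.** The sets $A$ form a chain, so the output can be encoded by $O(n)$ numbers. It would be interesting to know when this encoding can be computed in near-linear time.

# Supplementary

## Appendix A. Supplement to Section 4.1

**Proposition 5 [Negative weights].** If $B(f,\mathbf w)$ is partition-respecting, $n\ge3$ and some weight is negative, then $B(f,\mathbf w)$ is a single point.

**Proof** Write $S+i$ for $S\cup\{i\}$, and put $m_i(S)=(f(S+i)-f(S))/w_i$ for $i\notin S$. By submodularity, $m_i$ is nonincreasing in $S$ if $w_i>0$ and nondecreasing if $w_i<0$. Fix $j$ with $w_j<0$. We first show that $m_j$ is constant.

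If $w_k<0$ for some $k\ne j$, then (3) and the monotonicity of $m_k$ give
$$m_j(\emptyset)\ge m_k([n]\setminus\{k\})\ge m_k(\emptyset)\ge m_j([n]\setminus\{j\}).$$
So the nondecreasing function $m_j$ is constant.

Otherwise all other weights are positive. Take $i\ne j$ and $S\subseteq[n]\setminus\{i,j\}$, and consider a partition in which the block $\{i,j\}$ is preceded by exactly the items of $S$. Its center is constant on $\{i,j\}$, so
$$m_i(S)+m_i(S+j)=m_j(S)+m_j(S+i).$$
The left side is nonincreasing in $S$ and both terms on the right are nondecreasing. Hence neither term on the right depends on $S$. In other words, adding an item other than $i$ never changes $m_j$. Since $n\ge3$, there are at least two choices of $i$, so $m_j$ is constant.

Let $\alpha$ be this constant. Adding $j$ to a set always changes $f$ by $\alpha w_j$, so $m_i(S+j)=m_i(S)$ for all $i\ne j$ and $S\subseteq[n]\setminus\{i,j\}$. Applying (3) to orders beginning $S,i,j$ and $S,j,i$ gives $m_i(S)\ge\alpha\ge m_i(S+j)$. Thus every $m_i$ equals $\alpha$ identically, and all the extreme points (1) coincide. ∎

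## Appendix B. Supplement to Section 4.2

Saha's Algorithm 2 treats a sorted point $\mathbf x$ as follows. Let $E=\{k:x_k=x_{k+1}\}$, and stop if $E=[n-1]$. Otherwise put $\mathbf c=\mathbf c^{P_E}$ and
$$\theta=\min_{k\in[n-1]\setminus E}\ \frac{x_k-x_{k+1}}{c_k-c_{k+1}},$$
where we read a ratio with zero denominator as $+\infty$. Stop if $\theta=1$. Otherwise split off $\theta\mathbf c$ and continue with $(\mathbf x-\theta\mathbf c)/(1-\theta)$. On stopping, the current point receives the remaining weight. By (6), each round takes $O(n)$ time once the values $f([k])$ are stored.

**Proposition 9.** This procedure outputs the decomposition of Thm. 8 in reverse order.

**Proof** Thm. 8 gives $\mathbf x=\sum_{j=1}^t\lambda^j\mathbf c^j$, where $\lambda^j>0$, $\mathbf c^j=\mathbf c^{P_{A_j}}$ and $A_1\supsetneq\dots\supsetneq A_t$. These centers are distinct by (5), and each has nonincreasing coordinates by Def. 4. Moreover, if $A\supseteq A_t$ and $\mathbf c^t$ is constant on the blocks of $P_A$, then $\mathbf c^t=\mathbf c^{P_A}$, since both are given by (6).

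The point $\mathbf x$ has a tie at $k$ exactly when every $\mathbf c^j$ does. Hence $E\supseteq A_t$ and $\mathbf c^{P_E}=\mathbf c^t$. If $t=1$, the procedure stops.

If $t>1$, then $\mathbf x-\lambda^t\mathbf c^t$ is nonincreasing, so $\theta\ge\lambda^t$. Since $\mathbf c^t\ne\mathbf c^{t-1}$, some $k\in A_{t-1}$ has $c^t_k>c^t_{k+1}$. All earlier centers have a tie at this $k$, so the ratio there equals $\lambda^t$. Thus $\theta=\lambda^t<1$, and the procedure removes exactly the last term. The rescaled remainder is a combination of the same form, and induction on $t$ finishes the proof. ∎
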